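\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{{\mathbb E}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\vq}{\tilde Q}

\begin{document}
\title{A Short Sample-Path Proof of Throughput Optimality for Universal Computing Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal Computing Network Control (UCNC) routes and schedules unicast and multicast packets that must pass through a chain of service functions. Zhang, Sinha, Llorca, Tulino, and Modiano proved that it keeps all physical queues rate stable in the interior of the capacity region. We give a short proof of this theorem in their model, which has fixed capacities, divisible and uncoded traffic, and initially empty queues. The proof consists of three elementary inequalities, and its only probabilistic tool is the strong law of large numbers. It needs no flow decomposition, randomized comparison policy, strong stability, or busy-period analysis. It also covers the boundary of the capacity region, and all i.i.d.\ arrivals with finite mean.
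\end{abstract}

\section{Introduction}

A {\em distributed computing network} processes data on the way from a source to its destinations. Its controller must decide where each service function is executed, which links carry the data, and where multicast packets are copied. These decisions are coupled, because processing changes the size of a flow and every copy consumes resources of its own.

Zhang, Sinha, Llorca, Tulino, and Modiano \cite{ucnc} solved this control problem with a policy called Universal Computing Network Control (UCNC). The policy prices links and processors by the lengths of virtual queues, sends each packet along a cheapest route, and gives priority to packets that have made few hops. Their main result \cite[Theorem 3]{ucnc} is that {\em all physical queues are rate stable whenever the arrival rate is in the interior of the capacity region.} This paper gives a simpler proof of that result.

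The {\bf stochastic} proof in \cite{ucnc} extends the analysis of Universal Max-Weight by Sinha and Modiano \cite{umw}, and has four stages. First, an arbitrary policy is stripped of cycles and redundant copies and decomposed into trees, which describes the capacity region by a linear program. Second, a drift comparison with a randomized policy shows that the virtual queues are strongly stable, given finite second moments. Third, results quoted from \cite{umw}, where arrivals are bounded, turn strong stability into an almost sure load bound on every time window. Fourth, a busy-period argument due to Gamarnik \cite{nto} counts old and new packets of each hop number. The later proofs that we know of, for data-intensive services \cite{cai} and for acyclic service graphs over wireless links \cite{dag}, follow the same general plan. Those two papers treat richer models, which we do not consider.

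Several {\bf sample-path} methods are close to ours. Rate stability of max-weight type schedules under long-run averages alone is known for switched processing systems \cite{cone}. Quadratic drift is applied to arbitrary arrival sequences in \cite{neely,liang}, and congestion-based source routing is analyzed against an adversary in \cite{afgz}. We keep the quadratic potential of \cite{umw,ucnc} and the recursion over hop numbers of \cite{nto}. Our Lemma~\ref{lem:price} adapts the easy half of the length criterion for multicommodity flows \cite{iri,onaga}. Summation by parts is a standard way to average out noise, and our two-case comparison of workloads resembles one used for multiserver scheduling \cite{srpt}. What we add is a combination of these devices that makes most of the four stages unnecessary.

The proof has three steps:
\begin{itemize}
\item We show that, at any resource prices, a supportable demand costs no more than the capacity is worth (Lemma~\ref{lem:price}). This replaces the first stage.
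\item We bound the virtual queues on every sample path by exchanging the order of a double sum (Lemma~\ref{lem:virtual}). This replaces the second and third stages.
\item We compare each virtual queue with the work that its resource still owes, {\em including work that has not reached it yet} (Lemma~\ref{lem:physical}). This work is created when the virtual arrivals occur, so a one-slot comparison replaces the fourth stage.
\end{itemize}
Together they give the theorem of \cite{ucnc} in its original model, with the boundary of the capacity region included and with no moment assumption beyond a finite mean (Theorem~\ref{thm:main}).

Section~\ref{sc:model} recalls the model. Sections~\ref{sc:capacity}, \ref{sc:virtual}, and \ref{sc:physical} state the three steps and deduce the theorem. Section~\ref{sc:extensions} recovers the other two theorems of \cite{ucnc} and treats two variants, and Section~\ref{sc:conclusion} concludes. The lemmas are proved in full in the Appendix.

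\section{System Model}
\label{sc:model}
This section restates the model of \cite{ucnc} in a notation that treats links and processors alike.

\subsection{Network model}
The network is a finite directed graph $\GG=(\VV,\EE)$. A {\em resource} is a link or a node, so there are $\bar m=|\EE|+|\VV|$ resources. Resource $e$ can do $\mu_e\ge0$ units of work per slot, namely transmission for a link and computation for a node. We write $\mu=(\mu_e)$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Service model}
There are finitely many commodities $c$. Each has a source, a set of destinations, and a chain of $M_c$ functions. Function $i$ is hosted at some of the nodes. For each unit of input, it needs $r_{c,i}>0$ units of computation and produces $\xi_{c,i}>0$ units of output.

The {\em layered graph} of $c$ \cite{cao,ucnc} consists of copies $0,\dots,M_c$ of $\GG$, with an edge from $u$ in layer $i-1$ to $u$ in layer $i$ whenever $u$ hosts function $i$. The source is placed in layer $0$ and the destinations in layer $M_c$. Each edge $\ell$ uses one resource and has a weight $w_\ell>0$, the work it requires per source packet:
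\begin{itemize}
\item the copy of a link in layer $i$ uses that link, and has weight $\prod_{j\le i}\xi_{c,j}$;
\item the edge into layer $i$ at node $u$ uses $u$, and has weight $r_{c,i}\prod_{j<i}\xi_{c,j}$.
\end{itemize}
Note that {\em edges leaving the same vertex use different resources.} Let $w_{\min}$ and $w_{\max}$ be the extreme weights over all layered graphs, let $\gamma=w_{\max}/w_{\min}$, and let $H$ be the largest number of vertices in a layered graph.

A {\em route} for $c$ is a directed tree in its layered graph that is rooted at the source, contains all destinations, and has only destinations as leaves. Routes are the service chain paths and Steiner trees of \cite{ucnc}. The set $\TT_c$ of routes is finite, and we assume that it is nonempty. The load vector $b^T$ of a route $T$ has as its $e$-th entry the total weight of the edges of $T$ that use $e$. Let $L$ be the largest value of $\|b^T\|$ over all routes of all commodities.

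\subsection{Traffic model}
In slot $t=0,1,\dots$, a number $A_c(t)\ge0$ of commodity-$c$ packets arrive at their source. The arrival vectors are i.i.d.\ over slots, with finite mean $\lambda=(\lambda_c)$. By the strong law of large numbers, with probability one,
\begin{equation}\label{eq:slln}
\lim_{t\to\infty}\frac1t\sum_{\tau<t}A_c(\tau)=\lambda_c\quad\text{for all }c.
\end{equation}

As in the analysis of \cite{ucnc}, traffic is divisible and uncoded, and each part of a packet keeps its identity when it is processed or copied. We therefore picture a source packet as a unit interval of {\em points}. A {\em piece} is a measurable set of points, and its {\em mass} is its length. Moving a piece of mass $x$ across edge $\ell$ takes $xw_\ell$ units of work. The micro packets of \cite{ucnc} are pieces of rational mass. Whole packets are discussed in Section~\ref{sc:whole}.

The network starts empty. A quantity at time $t$ is measured just before the arrivals of slot $t$.

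\section{Admissible policies and capacity region}
\label{sc:capacity}
In this section, we extract the one property of the capacity region that the proof needs.

An {\em admissible} policy may split, copy, and move pieces along the edges of their layered graphs in any way that respects the capacities. It may use cycles, create redundant copies, and know the future. Let $R_c(t)$ be the mass of commodity-$c$ points that have reached all their destinations by time $t$. The policy {\em supports} $\lambda$ if
\begin{equation}\label{eq:support}
\liminf_{t\to\infty}R_c(t)/t=\lambda_c\quad\text{for all }c,\ \text{w.p. }1.
\end{equation}
The {\em capacity region} $\Lambda$ consists of the rates that some admissible policy supports.

Given prices $q\in\mathbb R_+^{\bar m}$ for the resources, a cheapest route for commodity $c$ costs
\[
h_c(q)=\min_{T\in\TT_c}q\cdot b^T .
\]

\begin{lem}\label{lem:price}
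Every $\lambda\in\Lambda$ satisfies
\begin{equation}\label{eq:price}
\sum_c\lambda_c h_c(q)\le q\cdot\mu\quad\text{for all }q\in\mathbb R_+^{\bar m}.
\end{equation}
\end{lem}

The proof, in Appendix~\ref{ap:price}, charges a supporting policy for the work that it does.

\section{Routing in the virtual system}
\label{sc:virtual}
In this section, we recall the routing rule of \cite{ucnc} and bound its virtual queues.

Suppose that the commodity-$c$ arrivals of slot $t$ are assigned a route $T_c(t)$. The virtual queues $\vq=(\vq_e)$ receive the entire load of these routes at once. Starting from $\vq(0)=0$,
\begin{equation}\label{eq:lindley}
\begin{split}
a(t)&=\sum_c A_c(t)\,b^{T_c(t)},\\
\vq(t+1)&=\big(\vq(t)+a(t)-\mu\big)^+,
\end{split}
\end{equation}
where the positive part is taken in each coordinate. The rule $\pi^*$ chooses $T_c(t)\in\TT_c$ to minimize $\vq(t)\cdot b^T$, with arbitrary tie-breaking. Hence, under $\pi^*$,
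\begin{equation}\label{eq:mincost}
\vq(t)\cdot a(t)=\sum_c A_c(t)\,h_c(\vq(t)).
\end{equation}

We measure the burstiness of the arrivals by
\[
\sigma(t)=\max_{0\le s\le s'\le t}\ \sum_c\Big|\sum_{s\le\tau<s'}\big(A_c(\tau)-\lambda_c\big)\Big|,
\]
and we put $\beta=\|\mu\|+L\sum_c\lambda_c$.

\begin{lem}\label{lem:virtual}
Let $\lambda\ge0$ satisfy \eqref{eq:price}. Under $\pi^*$, for every arrival sequence and every $t$,
\[
\|\vq(t)\|^2\le\big(\beta+3L\sigma(t)\big)\big(\beta t+L\sigma(t)\big).
\]
\end{lem}

The proof is in Appendix~\ref{ap:virtual}.

\section{Stability of the physical network}
\label{sc:physical}
In this section, we pass from the virtual queues to the physical ones and deduce the main theorem.

The {\em hop} of an edge in a route is the number of edges that precede it on the path from the root, computation edges included. UCNC combines $\pi^*$ with the extended nearest-to-origin (ENTO) scheduling rule \cite{nto,umw}, as shown in Algorithm~\ref{alg:ucnc}.

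\begin{algorithm}[h]
\caption{UCNC \cite{ucnc}, slot $t$.}
\label{alg:ucnc}
\begin{enumerate}
\item {\bf Routing.} Assign routes to the new packets by $\pi^*$. Each packet starts waiting for the hop-$0$ edges of its route.
\item {\bf Scheduling (ENTO).} Each resource $e$ serves its waiting pieces in increasing order of hop, with arbitrary tie-breaking, until it has done $\mu_e$ units of work or nothing is waiting.
\item {\bf Forwarding.} At the end of the slot, a piece that has crossed an edge starts waiting for each child of that edge in its route.
\item {\bf Pricing.} Update $\vq$ by \eqref{eq:lindley}.
\end{enumerate}
\end{algorithm}

The physical queue length $Q_e(t)$ is the work waiting at $e$ at time $t$. Let $W_e(t)$ be the {\em outstanding work} of $e$: all the work that $e$ has yet to do for packets that arrived before slot $t$, wherever those packets now are. Thus $Q_e(t)\le W_e(t)$.

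\begin{lem}\label{lem:physical}
Let $K=\sum_{j=0}^H(\bar m\gamma)^j$. Under ENTO, for every arrival sequence, every choice of routes $T_c(\cdot)$, and every $t$,
\[
\sum_e W_e(t)\le K\max_{s\le t}\sum_e\big(\vq_e(s)+\mu_e\big).
\]
\end{lem}

The proof is in Appendix~\ref{ap:physical}. The three lemmas give the following result, which contains \cite[Theorem 3]{ucnc}.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sc:model}, let $\lambda\in\Lambda$, or let $\lambda\ge0$ be any vector satisfying \eqref{eq:price}. Under UCNC, on every arrival sequence satisfying \eqref{eq:slln},
\[
\lim_{t\to\infty}\frac{Q_e(t)}{t}=0\quad\text{and}\quad
\lim_{t\to\infty}\frac{R_c(t)}{t}=\lambda_c
\]
for every link or node $e$ and every commodity $c$. In particular, both limits hold with probability one for i.i.d.\ arrivals with mean $\lambda$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:price}, \eqref{eq:price} holds in either case. We use twice the fact that the running maximum of a nonnegative $o(t)$ sequence is $o(t)$. First, \eqref{eq:slln} gives
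\[
\sigma(t)\le2\sum_c\max_{s\le t}\Big|\sum_{\tau<s}\big(A_c(\tau)-\lambda_c\big)\Big|=o(t),
\]
so $\|\vq(t)\|=o(t)$ by Lemma~\ref{lem:virtual}. Second, Lemma~\ref{lem:physical} gives $Q_e(t)\le W_e(t)=o(t)$. An undelivered point has yet to cross some edge of its route, so the undelivered mass is at most $\sum_eW_e(t)/w_{\min}=o(t)$. With \eqref{eq:slln}, this yields $R_c(t)/t\to\lambda_c$.
\end{proof}

\section{Consequences and extensions}
\label{sc:extensions}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Description of the capacity region}
UCNC uses only routes in the sets $\TT_c$, and it supports all of $\Lambda$. Hence restricting policies to these routes loses no throughput. This is \cite[Lemma 1 and Theorem 1]{ucnc}, obtained here as a consequence of stability. The linear program of \cite{ucnc} follows as well.

\begin{cor}
For $\lambda\ge0$, the following are equivalent: (i)~$\lambda\in\Lambda$; (ii)~\eqref{eq:price} holds; (iii)~there are rates $\lambda_{c,T}\ge0$ with
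\[
\sum_{T\in\TT_c}\lambda_{c,T}=\lambda_c\ \text{ for all }c,\qquad
\sum_c\sum_{T\in\TT_c}\lambda_{c,T}\,b^T\le\mu .
\]
\end{cor}

\begin{proof}
Lemma~\ref{lem:price} and Theorem~\ref{thm:main} show that (i) and (ii) are equivalent. Taking the inner product with $q$ in (iii) gives (ii). Given (ii), run $\pi^*$ on a sequence satisfying \eqref{eq:slln}. Let $t\lambda_{c,T}(t)$ be the number of commodity-$c$ packets assigned to $T$ before slot $t$. By \eqref{eq:lindley},
\[
\sum_{c,T}\lambda_{c,T}(t)\,b^T\le\mu+\vq(t)/t=\mu+o(1).
\]
Any limit point of these bounded rates satisfies (iii).
\end{proof}

\subsection{Strong stability of the virtual queues}
The next statement is \cite[Theorem 2]{ucnc}, with the assumptions that its proof there uses.

\begin{cor}
Suppose that the arrivals are i.i.d.\ with finite second moments, that every $\mu_e$ is positive, and that $\lambda$ is interior to $\Lambda$. Under $\pi^*$, the averages $\frac1t\sum_{\tau<t}\sum_e\E\vq_e(\tau)$ are bounded.
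\end{cor}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $\lambda/(1-\epsilon)\in\Lambda$. By \eqref{eq:mincost}, independence, and Lemma~\ref{lem:price}, we have $\E[\vq(\tau)\cdot a(\tau)]\le(1-\epsilon)\,\mu\cdot\E\vq(\tau)$. Squaring \eqref{eq:lindley} gives
\[
\E\|\vq(\tau+1)\|^2-\E\|\vq(\tau)\|^2\le B-2\epsilon\,\mu\cdot\E\vq(\tau),
\]
where $B=\E(\|\mu\|+L\sum_cA_c(0))^2$. Summing over $\tau<t$ bounds the averages by $B/(2\epsilon\min_e\mu_e)$.
\end{proof}

\subsection{Approximate routing}
Suppose, as in \cite[Section VII]{ucnc}, that the chosen routes cost at most $\alpha\ge1$ times the minimum, and that $\alpha\lambda\in\Lambda$. Applying \eqref{eq:price} to $\alpha\lambda$ gives inequality \eqref{eq:cross} below with its right side multiplied by $\alpha$. Lemma~\ref{lem:virtual} then holds with $(1+2\alpha)L$ in place of $3L$. Lemma~\ref{lem:physical} allows any routes, so the conclusions of Theorem~\ref{thm:main} hold at rate $\lambda$.

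\subsection{Whole packets}
\label{sc:whole}
Suppose that each resource serves one (scaled) packet at a time, chosen by ENTO, without preemption. Service may run over several slots, and a packet is forwarded only when it is complete. Theorem~\ref{thm:main} remains true, after the following changes in Appendix~\ref{ap:physical}.

Replace $\mu_e$ by $\mu_e+2w_{\max}$ in the definitions of $Z_k$ and $V$. Add to the left side of \eqref{eq:compare} the residual work of the packet in service at $e$, if its hop exceeds $k$. Let Case 1 consist of the slots in which $e$ neither idles nor starts a packet of hop greater than $k$; the argument there is unchanged. In Case 2, parent crossings that were done earlier but not yet forwarded add at most $w_{\max}$ per resource, and the residual work adds at most $w_{\max}$. The enlarged $Z_k$ absorbs both terms.

Since at most $\bar m$ packets are partly served, the numbers of queued packets and of undelivered packets are both at most $\bar m+\sum_eW_e(t)/w_{\min}=o(t)$.

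\section{Conclusion}
\label{sc:conclusion}
Throughput optimality of UCNC follows from a price inequality, a summation by parts, and a one-slot comparison of workloads. In the model of \cite{ucnc}, these give rate stability on the whole capacity region, for every arrival sequence with the prescribed long-run averages. Like the original theorem, ours asserts sublinear growth of the physical queues and makes no claim about their mean length.

\section{Appendix}

\subsection{The price inequality}
\label{ap:price}
\emph{Proof of Lemma~\ref{lem:price}:}
Fix a policy that supports $\lambda$, and a sample path on which \eqref{eq:support} holds. Charge $q_e$ for each unit of work done by resource $e$. The total charge in the first $t$ slots is at most $t\,q\cdot\mu$.

Consider a delivered point of commodity $c$. The edges crossed by the point and its copies connect the source to every destination, so they contain a route. Prices are nonnegative, so delivered commodity-$c$ traffic has been charged at least $h_c(q)$ per unit mass. Therefore
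\[
\sum_cR_c(t)\,h_c(q)\le t\,q\cdot\mu .
\]
Divide by $t$ and apply \eqref{eq:support}. \hfill$\square$

\subsection{The bound on the virtual queues}
\label{ap:virtual}
\emph{Proof of Lemma~\ref{lem:virtual}:}
Write $y(\tau)=a(\tau)-\mu$ and $X_c(\tau)=A_c(\tau)-\lambda_c$. By \eqref{eq:mincost} and \eqref{eq:price},
\begin{equation}\label{eq:cross}
\vq(\tau)\cdot y(\tau)\le\sum_cX_c(\tau)\,h_c(\vq(\tau)).
\end{equation}
Expanding $\|\vq(\tau+1)\|^2\le\|\vq(\tau)+y(\tau)\|^2$ and summing over $\tau<t$, we get
\[
\|\vq(t)\|^2\le\sum_{\tau<t}\|y(\tau)\|^2+2\sum_c\sum_{\tau<t}X_c(\tau)\,h_c(\vq(\tau)).
\]

Since $h_c(0)=0$, we have $h_c(\vq(\tau))=\sum_{s<\tau}\delta_c(s)$, where $\delta_c(s)=h_c(\vq(s+1))-h_c(\vq(s))$. As a minimum of $L$-Lipschitz functions, $h_c$ is $L$-Lipschitz. Also $\|\vq(s+1)-\vq(s)\|\le\|y(s)\|$ by \eqref{eq:lindley}, so $|\delta_c(s)|\le L\|y(s)\|$. Exchanging the order of summation,
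\begin{align*}
\sum_c\sum_{\tau<t}X_c(\tau)\,h_c(\vq(\tau))
&=\sum_{s<t}\sum_c\delta_c(s)\sum_{s<\tau<t}X_c(\tau)\\
&\le L\sigma(t)\sum_{s<t}\|y(s)\|.
\end{align*}
Consequently,
\[
\|\vq(t)\|^2\le\Big(\max_{s<t}\|y(s)\|+2L\sigma(t)\Big)\sum_{s<t}\|y(s)\|.
\]
Finally,
\[
\|y(s)\|\le\|\mu\|+L\sum_cA_c(s)=\beta+L\sum_cX_c(s).
\]
So the maximum is at most $\beta+L\sigma(t)$, and the sum is at most $\beta t+L\sigma(t)$. \hfill$\square$

\subsection{The bound on the physical queues}
\label{ap:physical}
\emph{Proof of Lemma~\ref{lem:physical}:}
Let $W^k_e(t)$ be the part of $W_e(t)$ that belongs to edges of hop less than $k$, so that $W_e^0=0$ and $W_e^H=W_e$. Define
\begin{align*}
Z_k(t)&=\max_{s\le t}\sum_e\big(W_e^k(s)+\mu_e\big),\\
V(t)&=\max_{s\le t}\sum_e\big(\vq_e(s)+\mu_e\big).
\end{align*}
We claim that for all $e$, $k\ge0$, and $t$,
\begin{equation}\label{eq:compare}
W_e^{k+1}(t)\le\vq_e(t)+\gamma Z_k(t).
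\end{equation}
Fix $e$ and $k$. At $t=0$ the left side is zero. Assume \eqref{eq:compare} at time $t$, and consider the work of hop at most $k$ that $e$ does in slot $t$.

\emph{Case 1: this work equals $\mu_e$.} Then
\begin{align*}
W_e^{k+1}(t+1)-W_e^{k+1}(t)&\le a_e(t)-\mu_e\\
&\le\vq_e(t+1)-\vq_e(t).
\end{align*}
Since $Z_k$ is nondecreasing, \eqref{eq:compare} holds at time $t+1$.

\emph{Case 2: this work is less than $\mu_e$.} By the priority rule, $e$ serves everything of hop at most $k$ that is waiting in slot $t$. Suppose that the crossing of an edge $\ell$ by a point $z$ is counted in $W_e^{k+1}(t+1)$. Then $z$ was not waiting for $\ell$ in slot $t$. Hence $\ell$ has a parent edge $\ell'$, of hop less than $k$, that $z$ had not crossed when slot $t$ began.

Each such parent crossing is either done in slot $t$ or still outstanding at time $t+1$. Their total work is therefore at most
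\[
\sum_f\big(\mu_f+W_f^k(t+1)\big)\le Z_k(t+1),
\]
where $f$ ranges over all resources. At most one child of $\ell'$ uses $e$, and $w_\ell\le\gamma w_{\ell'}$. Thus $W_e^{k+1}(t+1)\le\gamma Z_k(t+1)$, and again \eqref{eq:compare} holds at time $t+1$.

Now add $\mu_e$ to both sides of \eqref{eq:compare}, sum over $e$, and take running maxima. This gives $Z_{k+1}\le V+\bar m\gamma Z_k$. Since $Z_0\le V$, we conclude that $\sum_eW_e(t)\le Z_H(t)\le KV(t)$. \hfill$\square$

\begin{thebibliography}{13}

\bibitem{ucnc}
J. Zhang, A. Sinha, J. Llorca, A. Tulino, and E. Modiano,
``Optimal control of distributed computing networks with mixed-cast traffic flows,''
arXiv:1805.10527, 2018.

\bibitem{umw}
A. Sinha and E. Modiano,
``Optimal control for generalized network-flow problems,''
\emph{IEEE/ACM Trans. Networking}, vol. 26, no. 1, pp. 506--519, 2018.

\bibitem{nto}
D. Gamarnik,
``Stability of adaptive and non-adaptive packet routing policies in adversarial queueing networks,''
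\emph{SIAM J. Comput.}, vol. 32, no. 2, pp. 371--385, 2003.

\bibitem{cai}
Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch,
``Joint compute-caching-communication control for online data-intensive service delivery,''
arXiv:2205.01944, 2022.

\bibitem{dag}
P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen,
``Throughput-optimal control of distributed computing networks for service DAGs,''
arXiv:2611.05007, 2026.

\bibitem{cone}
K. Ross, N. Bambos, and G. Michailidis,
``Cone schedules for processing systems in fluctuating environments,''
arXiv:1105.0417, 2011.

\bibitem{neely}
M. J. Neely,
``Universal scheduling for networks with arbitrary traffic, channels, and mobility,''
arXiv:1001.0960, 2010.

\bibitem{liang}
Q. Liang and E. Modiano,
``Minimizing queue length regret under adversarial network models,''
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 2, no. 1, 2018.

\bibitem{afgz}
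M. Andrews, A. Fern\'andez, A. Goel, and L. Zhang,
``Source routing and scheduling in packet networks,''
DIMACS Technical Report 2002-20, 2002.

\bibitem{iri}
M. Iri,
``On an extension of the maximum-flow minimum-cut theorem to multicommodity flows,''
\emph{J. Oper. Res. Soc. Japan}, vol. 13, 1971.

\bibitem{onaga}
K. Onaga and O. Kakusho,
``On feasibility conditions of multicommodity flows in networks,''
\emph{IEEE Trans. Circuit Theory}, vol. 18, no. 4, 1971.

\bibitem{srpt}
I. Grosof, Z. Scully, and M. Harchol-Balter,
``SRPT for multiserver systems,''
arXiv:1805.07686, 2018.

\bibitem{cao}
Z. Cao, S. S. Panwar, M. Kodialam, and T. V. Lakshman,
``Enhancing mobile networks with software defined networking and cloud computing,''
\emph{IEEE/ACM Trans. Networking}, vol. 25, no. 3, pp. 1431--1444, 2017.

\end{thebibliography}
\end{document}
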